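\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{graphicx,booktabs,microtype}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Nor}{\mathcal{N}}
\newcommand{\Risk}{\mathfrak{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\diag}{\mathrm{diag}}
\newcommand{\eps}{\varepsilon}

\title{Complete Identifiability, Exact Moment Order and Minimax Rates\\ for Hybrid Probabilistic Zonotopes}
\author{Claude}
\date{Autonomous unpublished manuscript}

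\begin{document}
\maketitle

\begin{abstract}
A Hybrid Probabilistic Zonotope (HProbZ) models a random vector in $\R^d$ by $n_b$ binary generators, $n_d$ bounded generators and Gaussian noise. Zhang and Alanwar give an identifiability theorem for the case where the bounded and Gaussian parts are diagonal and the modes are distinct along every axis. We remove these hypotheses and determine how much data recovery takes. For arbitrary generator matrices of unknown sizes there is one ambiguity beyond signs and order: a bounded generator $2a$ can be exchanged for a bounded and a binary generator, both equal to $a$. Put $N=2n_b+n_d$ if $n_d\ge1$, and $N=n_b$ otherwise. We prove that moments up to order $2N+2$ determine the law, and that moments up to order $2N+1$ do not. Thus each binary generator counts twice as soon as one bounded generator is present. From $n$ samples, the minimax error is of order $(d/n)^{1/8}+n^{-1/(4N+4)}$ for generators of bounded norm, modulo the ambiguity, and the square of this for the noise covariance. For the diagonal model in fixed dimension, the exact moment order is $4n_b+4$ and the minimax rate is $n^{-1/(8n_b+8)}$.
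\end{abstract}

\section{Introduction}
\label{sec:intro}

A forecast that attributes its uncertainty to mode choice, drift and noise is informative only if the data determine the attribution. Zhang and Alanwar~\citep{zhang2026} proposed the HProbZ as a prediction head with one generator matrix for each of these sources. Their identifiability theorem~\citep[Theorem~2]{zhang2026} assumes that the bounded and Gaussian generator matrices are diagonal and nonsingular, and that the $2^{n_b}$ mode centers have distinct projections on every axis. It does not cover correlated noise, or one bounded factor acting on several coordinates, which is what sharing drift across time steps produces. It also concerns only the exact law, and gives no error bound for a finite sample.

We treat arbitrary generator matrices, both for the exact law and for finite samples. The starting point is that a uniform variable on $[-2,2]$ is the sum of a random sign and an independent uniform variable on $[-1,1]$. This identity is the only obstruction to identifiability. It also has a cost for parameters that are identifiable. In the cumulants, a binary generator $b$ acts as a bounded generator $2b$ minus a bounded generator $b$. We show that these two copies are as hard to resolve as two unrelated generators, although they are tied to each other. The number of moments needed, and with it the estimation exponent, is therefore larger than a parameter count predicts.

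\textbf{Contributions.} \textbf{(i)} We describe all representations of a given HProbZ law, with no condition on the generators or their number, and obtain a necessary and sufficient condition for identifiability (Theorem~\ref{thm:class}). \textbf{(ii)} We find the exact number of moments that determine the law, together with the best H\"older exponents for inverting them (Theorem~\ref{thm:moments}). \textbf{(iii)} We determine the minimax risk up to constants, simultaneously in the sample size, dimension and confidence level (Theorem~\ref{thm:minimax}). \textbf{(iv)} We find the exact moment order and rate for the diagonal model of~\citep{zhang2026} (Theorem~\ref{thm:diag}). Tab.~\ref{tab:position} compares these results with earlier ones.

\begin{table}[t]
\centering
\small
\caption{What is known about recovering an HProbZ. Here $N=2n_b+n_d$ if $n_d\ge1$ and $N=n_b$ otherwise. The entries for~\citep{wu2020} are upper bounds obtained by treating the modes as an unstructured mixture.}
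\label{tab:position}
\resizebox{\linewidth}{!}{\begin{tabular}{lllcc}
\toprule
\textbf{Result} & \textbf{Setting} & \textbf{Recovers} & \textbf{Moment order} & \textbf{Rate}\\
\midrule
Zhang--Alanwar~\citep{zhang2026} & diagonal, distinct modes & all generators & --- & ---\\
ICA uniqueness~\citep{kagan1973,eriksson2004} & no parallel columns & column directions & --- & ---\\
Billey--Swanson~\citep{billey2020} & $d=1$, $n_b=0$ & all generators & --- & ---\\
Wu--Yang~\citep{wu2020} & $d=1$, $n_d=0$ & mode centers, variance & $\le 2^{n_b+1}$ & $O(n^{-1/2^{n_b+2}})$\\
\midrule
\textbf{This paper} & arbitrary matrices & all representations & $2N+2$ & $(d/n)^{1/8}+n^{-1/(4N+4)}$\\
\textbf{This paper} & diagonal, fixed $d$ & all representations & $4n_b+4$ & $n^{-1/(8n_b+8)}$\\
\bottomrule
\end{tabular}}
\end{table}

\section{Preliminaries}
\label{sec:prelim}

We use the unconstrained HProbZ with uniform mode prior, which is the subject of~\citep[Theorem~2]{zhang2026}:
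\[
Y=c+G_b\beta+G_d\alpha+G_s\nu\in\R^d .
\]
Here $\beta$ is uniform on $\{-1,1\}^{n_b}$, $\alpha$ is uniform on $[-1,1]^{n_d}$, $\nu$ is standard Gaussian, and the three are independent. The law depends on $G_s$ only through $\Sigma=G_sG_s^\top$, which may be singular. We write $\theta=(c,G_b,G_d,\Sigma)$ for the parameter and $\mu_\theta$ for the law. The \emph{binary columns} $B=(b_i)$ are the columns of $G_b$, and the \emph{bounded columns} $A=(a_j)$ are those of $G_d$. Columns of each type are always taken up to sign and order. We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm.

\paragraph{Cumulants.} Define the \emph{generator measure}
\[
\Lambda_\theta=\sum_j\delta_{a_j}+\sum_i\big(\delta_{2b_i}-\delta_{b_i}\big),
\]
a signed measure on $(\R^d\setminus\{0\})/\pm$ to which zero columns do not contribute. For an even function $f$ with $f(0)=0$, let $\Lambda_\theta(f)$ be its integral. A coordinate of $\alpha$ has log moment generating function $\ell(t)=\log(\sinh t/t)$. A coordinate of $\beta$ has $\log\cosh t=\ell(2t)-\ell(t)$. Hence
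\begin{equation}
\label{eq:cgf}
\log\E e^{\langle u,Y\rangle}=\langle c,u\rangle+\tfrac12u^\top\Sigma u+\Lambda_\theta\big(\ell(\langle\cdot,u\rangle)\big).
\end{equation}
The odd cumulants of $\langle u,Y-c\rangle$ vanish, and the even ones are
\begin{equation}
\label{eq:cum}
\kappa_2(\theta;u)=u^\top(\Sigma+M_\theta)u,\qquad
\kappa_{2k}(\theta;u)=\gamma_k\,\Lambda_\theta\big(\langle\cdot,u\rangle^{2k}\big)\quad(k\ge2).
\end{equation}
Here $M_\theta=\frac13\Lambda_\theta(xx^\top)=G_bG_b^\top+\frac13G_dG_d^\top$. The constant $\gamma_k$ is $4^k/(2k)$ times the $2k$-th Bernoulli number, so it is nonzero.

\paragraph{Distances.} Let $\dist(x,x')=\min(|x-x'|,|x+x'|)$. For two lists of equal length let $W(X,X')=\min_\pi\sum_l\dist(x_l,x'_{\pi(l)})$, with the minimum over permutations. For parameters with the same $(n_b,n_d)$, define
\begin{align*}
D(\theta,\theta')&=W(A,A')+W(B,B'),\\
\rho(\theta,\theta')&=\sup_f\,(\Lambda_\theta-\Lambda_{\theta'})(f)=W\big((A,2B,B'),\,(A',2B',B)\big).
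\end{align*}
The supremum is over even $1$-Lipschitz $f$ with $f(0)=0$, and the last equality is Kantorovich--Rubinstein duality. Both are pseudometrics, and $\rho\le3D$. The distance $D$ is the ordinary error in the columns, while $\rho$ vanishes exactly when $\Lambda_\theta=\Lambda_{\theta'}$.

\paragraph{The gap.} Uniqueness theorems for independent component analysis (ICA) treat parallel columns as one source, so they cannot separate mode choice from drift along a common direction. The theory of finite Gaussian mixtures does not apply once $G_d\ne0$~\citep[Theorem~1]{zhang2026}. Lower bounds for general atomic measures do not transfer either, because the atoms $b_i$ and $2b_i$ of $\Lambda_\theta$ cannot be moved independently.

\section{Identifiability for Arbitrary Generators}
\label{sec:ident}

\begin{definition}[Merging and reduced form]
A \emph{merge} replaces a nonzero bounded column $a$ and a binary column $\pm a$ by the single bounded column $2a$. The reverse operation is a \emph{split}. A parameter is \emph{reduced} if no merge is possible.
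\end{definition}

\begin{theorem}[Complete identifiability]
\label{thm:class}
Let $\theta,\theta'$ be parameters in $\R^d$ with arbitrary, possibly different, numbers of columns. Assume that zero columns have been discarded.

\noindent\textup{(i)} \textbf{Canonical form.} Every maximal sequence of merges leads from $\theta$ to the same reduced parameter $\theta^\red$, whose columns depend only on $\Lambda_\theta$.

\noindent\textup{(ii)} \textbf{Equality of laws.} We have
\[
\mu_\theta=\mu_{\theta'}\iff(c,\Sigma,\Lambda_\theta)=(c',\Sigma',\Lambda_{\theta'})\iff\theta^\red=(\theta')^\red .
\]
In particular $c$, $\Sigma$ and $n_d$ are always identifiable, and $\theta^\red$ is the unique representation of $\mu_\theta$ with the fewest binary columns.

\noindent\textup{(iii)} \textbf{Known $n_b$.} The parameter $\theta$ is the only representation of $\mu_\theta$ with $n_b$ binary columns if and only if one of the following holds: $\theta$ is reduced; $n_d=1$; or $\theta^\red$ is reached in one merge and all its bounded columns agree up to sign.
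\end{theorem}
\begin{proof}[Proof sketch]
Cumulants of order at least four determine $\Lambda_\theta$. On each chain $\{2^kv:k\in\mathbb Z\}$, a running minimum of the tail sums of $\Lambda_\theta$ counts the bounded columns of any reduced representation. See App.~\ref{app:class}.
\end{proof}

This contains~\citep[Theorem~2]{zhang2026}. For $d=1$ that theorem has $n_d=1$. For $d\ge2$ its distinctness hypothesis makes every entry of $G_b$ nonzero, so no binary column lies on an axis and the parameter is reduced. The argument in~\citep{zhang2026} reads each half-width from the first zero of a characteristic function. That zero can come from a binary factor, and we do not use this step.

\paragraph{Parameter classes.} From now on fix $(n_b,n_d)\ne(0,0)$ and put
\begin{equation}
\label{eq:N}
N=\begin{cases}2n_b+n_d,&n_d\ge1,\\ n_b,&n_d=0.\end{cases}
\end{equation}
Let $\Theta$ consist of all parameters with these numbers of columns, column norms at most $1$, and $\|\Sigma\|\le2$. Columns may vanish, repeat or be parallel, so $n_b$ and $n_d$ act as upper bounds. For $0<\eta\le\frac12$ let
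\[
\Theta^\eta=\{\theta\in\Theta:\ \dist(a_j,b_i)\ge\eta|a_j|\text{ for all }i,j\}.
\]
This condition is a relative margin from merging. It does not bound norms from below or separate columns of the same type. Unless stated otherwise, constants, including those in $\lesssim$ and $\asymp$, depend only on $(n_b,n_d)$ and not on $d$. Finally, set
\[
\Delta(\theta,\theta')=\max_{1\le k\le N+1}\ \sup_{|u|=1}\big|\kappa_{2k}(\theta;u)-\kappa_{2k}(\theta';u)\big| .
\]

\begin{theorem}[Exact moment order]
\label{thm:moments}
The following hold in every dimension $d\ge1$.

\noindent\textup{(i)} \textbf{Order $2N+2$ suffices.} For all $\theta,\theta'\in\Theta$,
\[
\rho(\theta,\theta')\lesssim\Delta(\theta,\theta')^{1/(2N+2)},\qquad
\|\Sigma-\Sigma'\|+\|M_\theta-M_{\theta'}\|\lesssim\Delta(\theta,\theta')^{1/(N+1)} .
\]
Hence two HProbZ laws with at most $n_b$ binary and $n_d$ bounded columns are equal if their moments agree up to order $2N+2$.

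\noindent\textup{(ii)} \textbf{Order $2N+1$ does not.} There are $\theta,\theta'\in\Theta^{1/2}$ with $\Lambda_\theta\ne\Lambda_{\theta'}$ and $\Sigma\ne\Sigma'$ whose moments agree up to order $2N+1$. Neither exponent in \textup{(i)} can be increased.
\end{theorem}
\begin{proof}[Proof sketch]
Suppose $n_d\ge1$. Along each direction, differences of cumulants are differences of power sums of the squared projections of $(A,2B,B')$ and $(A',2B',B)$. Both lists have $N$ entries, and counting sign changes gives (i). For (ii), we move one list to the other along a flow that preserves the power sums of degrees $2,\dots,N$. The difficulty is that $B$ and $B'$ occur in both lists, so the flow must carry $2B$ to $2B'$ while it carries $B'$ to $B$. To first order this is a system of $n_b$ equilibrium equations. We show that it has a nondegenerate solution, and then apply the implicit function theorem. See App.~\ref{app:upper} and~\ref{app:pair}.
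\end{proof}

For $d=1$ there are $n_b+n_d+1$ scale parameters, which suggests the order $2(n_b+n_d)+2$. When $n_d\ge1$, the true order exceeds this by $2n_b$.

\section{Estimating the Generators from Samples}
\label{sec:estimation}

By Theorem~\ref{thm:class}, no estimator can control the column error $D$ on all of $\Theta$ when both types of column are present. The next statement shows that $\rho$ is the column error with exactly this ambiguity removed.

\begin{proposition}[Comparison of the losses]
\label{prop:loss}
\textup{(i)} For $\theta,\theta'\in\Theta$,
\[
\rho(\theta,\theta')\asymp\inf\big\{D(\theta,\tilde\theta)+D(\tilde\theta',\theta'):\ \Lambda_{\tilde\theta}=\Lambda_{\tilde\theta'}\big\},
\]
where $\tilde\theta,\tilde\theta'$ have $(n_b,n_d)$ columns of any norm.
\textup{(ii)} For $\theta,\theta'\in\Theta^\eta$, we have $D(\theta,\theta')\lesssim\rho(\theta,\theta')/\eta$.
\end{proposition}

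The proof is in App.~\ref{app:loss}. Now suppose we observe $n$ independent draws from $\mu_\theta$, and fix $L\ge3$. For a loss and a class $\mathcal C$, the minimax risk $\Risk(\text{loss},\mathcal C)$ is the infimum of the $r$ such that some estimator has loss at most $r$ with probability at least $1-e^{-L}$, for every $\theta\in\mathcal C$.

\begin{theorem}[Minimax rates]
\label{thm:minimax}
For $n,d\ge1$ and $L\ge3$, let
\[
\eps_*=\min\Big\{1,\ \Big(\frac dn\Big)^{1/8}+\Big(\frac Ln\Big)^{1/(4N+4)}\Big\}.
\]
Then
\[
\Risk(\rho,\Theta)\asymp\eps_*,\qquad
\Risk\big(\|\hat\Sigma-\Sigma\|,\Theta\big)\asymp\eps_*^2,\qquad
\eps_*\lesssim\Risk(D,\Theta^\eta)\lesssim\eps_*/\eta .
\]
The lower bounds already hold on the part of $\Theta^{1/2}$ where $\Sigma\succeq\frac12I$.
\end{theorem}
\begin{proof}[Proof sketch]
All columns enter the fourth cumulant with the same sign. This lets half of the sample locate a subspace of dimension at most $n_b+n_d$ that nearly contains every column. We fit cumulants in that subspace with the other half and apply Theorem~\ref{thm:moments}(i). The lower bound uses a rescaled pair from Theorem~\ref{thm:moments}(ii), and a single column in an unknown direction. See App.~\ref{app:minimax}.
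\end{proof}

\paragraph{The diagonal head.} Take $n_d=d$, and let $\Theta^\diag\subset\Theta$ be the class where $G_d$ and $\Sigma$ are diagonal. The matrix $G_b$ is unrestricted, as in~\citep{zhang2026}. On this class the $d$ bounded columns together cost as much as one.

\begin{theorem}[Diagonal model]
\label{thm:diag}
With $\Theta$ replaced by $\Theta^\diag$ and $\Theta^\eta$ by $\Theta^\diag\cap\Theta^\eta$, Theorems~\ref{thm:moments} and~\ref{thm:minimax} hold with $2n_b+1$ in place of $N$ and with constants depending on $(n_b,d)$. Thus the exact moment order is $4n_b+4$. For $L\le n$, the minimax rate is $(L/n)^{1/(8n_b+8)}$ for the generators and $(L/n)^{1/(4n_b+4)}$ for $\Sigma$. The minimax lower bounds remain true under the hypotheses of~\citep[Theorem~2]{zhang2026}.
\end{theorem}
\begin{proof}[Proof sketch]
Each coordinate is a scalar HProbZ with one bounded column. Mixed cumulants involve $G_b$ alone, and they match the binary columns that lie away from the axes. See App.~\ref{app:diag}.
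\end{proof}

The main benchmarks of~\citep{zhang2026} use $n_b=1$ and $n_b=3$. For these values the worst-case rates are $n^{-1/16}$ and $n^{-1/32}$. Such slow rates occur only near degenerate parameters.

\begin{proposition}[Parametric rate under separation]
\label{prop:regular}
Let $\theta\in\Theta$, and suppose that the points $0$, $a_j$, $b_i$, $2b_i$ are pairwise at distance at least $\tau>0$ with respect to $\dist$. Then $D(\theta,\theta')+\|\Sigma-\Sigma'\|\le C_\tau\Delta(\theta,\theta')$ for every $\theta'\in\Theta$. Consequently, an estimator that does not know $\tau$ has error $O_\tau(\sqrt{(d+L)/n})$ in both losses, with probability at least $1-e^{-L}$.
\end{proposition}

The proof is in App.~\ref{app:regular}.

\section{Worked Examples}
\label{sec:examples}

Three scalar examples show (i) why a parameter count fails, (ii) why $D$ needs a margin, and (iii) why the mode prior is held fixed.

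\paragraph{Three parameters need four even moments.} Let $n_b=n_d=1$ and $y=b^2/a^2$. By Eq.~\eqref{eq:cum}, the scale-free ratio $\kappa_6^2/|\kappa_4|^3$ is a constant multiple of
\[
\frac{(1+63y^3)^2}{(1+15y^2)^3}.
\]
Its derivative has the sign of $21y-5$. So two values of $y$ on opposite sides of $5/21$ give the same ratio. Rescaling then matches $\kappa_4$ and $\kappa_6$, and the noise variances can be chosen to match $\kappa_2$. The two laws first differ in the eighth moment, in agreement with $N=3$.

\paragraph{Identifiability does not give uniform consistency.} Take $\Sigma=1$, and compare $(a,b)=(1,t)$ with $(a,b)=(\frac12,\frac12+t)$ for small $t>0$. Both are reduced and satisfy the hypotheses of~\citep[Theorem~2]{zhang2026}. As $t\to0$, both laws converge in total variation to $\mathrm{Uniform}[-1,1]*\Nor(0,1)$, while the distance $D$ between them equals $1$.

\paragraph{An unknown mode prior creates further ambiguities.} It is stated in~\citep{zhang2026} that identifiability persists with a learnable positive prior. This fails when the prior is among the unknowns. Compare $G_b=(\frac32,1)$, $a=\frac32$ and the uniform prior with $G_b=(2,1)$, $a=1$ and weights $\frac16,\frac13,\frac13,\frac16$ on the centers $-3,-1,1,3$. Each has four distinct centers. Before noise is added, both have density $\frac16$ on $|z|<2$ and $\frac1{12}$ on $2<|z|<4$. With equal noise variances, their laws coincide.

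\section{Related Work}
\label{sec:related}

\paragraph{Zonotopes with densities.} Binary generators come from hybrid zonotopes~\citep{bird2023}, and other densities on zonotopes are studied in~\citep{kousik2026}. The model and the identifiability question considered here are due to Zhang and Alanwar~\citep{zhang2026}, who leave non-diagonal generators to future work.

\paragraph{Sums of independent factors.} ICA theory identifies non-parallel mixing columns up to scale for general sources~\citep{kagan1973,eriksson2004,wang2026}, and Auddy and Yuan~\citep{auddy2023} give minimax rates for the standard ICA model. Billey and Swanson~\citep{billey2020} show that scalar sums of uniform variables, with an added normal term, are determined by their parameters. This covers the case $d=1$, $n_b=0$ of Theorem~\ref{thm:class}. Cumulants given by Bernoulli numbers times differences of power sums, as in Eq.~\eqref{eq:cum}, also appear in their work on cyclotomic generating functions~\citep{billey2023}. Chen, De and Servedio~\citep{chen2019} use cumulants to estimate power sums of a weight vector. The merging identity is the one behind Vi\`ete's product~\citep{morrison1995}.

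\paragraph{Moments and minimax rates.} Sharp rates for finite mixtures were found by Heinrich and Kahn~\citep{heinrich2018} and by Wu and Yang~\citep{wu2020}. Doss, Wu, Yang and Zhou~\citep{doss2023} obtain $(d/n)^{1/4}+n^{-1/(4k-2)}$ for $k$ Gaussian components with known covariance, and Bui~\citep{bui2026} treats an unknown common covariance. Our case $(n_b,n_d)=(1,0)$ is such a mixture, and we claim no novelty for it. Balanov, Bendory and Edidin~\citep{balanov2026} relate sample complexity to the identifying moment order in general weak-signal models; that order must still be found for each model. We take the two-stage scheme and the projection lemma from~\citep{doss2023}, and the moment-matching divergence bound from~\citep{wu2020}. Counting sign changes is classical~\citep{karlin1966}. Our main new step is the construction in App.~\ref{app:pair}. Its equilibrium equations have the form of Bethe equations, and our proof that their Jacobian is definite follows the convexity idea of Yang and Yang~\citep{yang1969}.

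\section{Conclusion}
\label{sec:conclusion}

Every unconstrained HProbZ law with uniform mode prior has exactly one reduced representation. The integer $N$ of Eq.~\eqref{eq:N} governs how hard the generators are to recover: the law is determined by $2N+2$ moments and no fewer, and the minimax rate is $(d/n)^{1/8}+n^{-1/(4N+4)}$.

\paragraph{Limitations.} The results concern independent draws from one law, and not the training of a network across inputs. Equality constraints and unknown mode priors are not covered. We do not track how the constants depend on $(n_b,n_d)$, or on $d$ in Theorem~\ref{thm:diag}. The estimator searches a net of size exponential in $d$, and we make no claim about efficient algorithms.

\appendix

\bigskip
\noindent\textbf{Appendix outline.} \textbf{A.1} Classification of representations. \textbf{A.2} Stable inversion of moments. \textbf{A.3} The moment-matching pair. \textbf{A.4} Comparison of the losses. \textbf{A.5} Minimax rates. \textbf{A.6} The diagonal model. \textbf{A.7} Separated parameters.

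\section{Full Proofs}

The quantities $\Delta$, $\rho$, $D$ and $\|\Sigma-\Sigma'\|$ are bounded by constants on $\Theta$. We use this without comment to dispose of trivial ranges. For a list $z$ of numbers, $p_k(z)=\sum_lz_l^k$ is its $k$-th power sum.

\subsection{Proof of Theorem~\ref{thm:class}}
\label{app:class}

\textbf{Part (i): Canonical form.} A merge preserves $\Lambda_\theta$, because $\delta_a+(\delta_{2a}-\delta_a)=\delta_{2a}$. It also preserves $n_d$ and lowers $n_b$ by one, so merging terminates. It remains to show that $\Lambda_\theta$ determines the columns of a reduced $\theta$.

Fix $v\ne0$. For $k\in\mathbb Z$, let $A_k$ and $B_k$ be the numbers of bounded and binary columns equal to $\pm2^kv$. Put
\[
S_k=\sum_{l>k}A_l,\qquad T_k=\sum_{l>k}\Lambda_\theta(\{\pm2^lv\})=\sum_{l>k}(A_l+B_{l-1}-B_l)=S_k+B_k .
\]
We claim that
\[
S_k=\min_{l\le k}T_l .
\]
For $l\le k$ we have $S_k\le S_l\le T_l$. If $A_l>0$ for some $l\le k$, take the largest such $l$. Then $B_l=0$ because $\theta$ is reduced, so $T_l=S_l=S_k$. If there is no such $l$, then $T_l=S_l=S_k$ for every sufficiently negative $l$. This proves the claim. Hence $\Lambda_\theta$ determines $A_k=S_{k-1}-S_k$ and $B_k=T_k-S_k$.

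\textbf{Part (ii): Equality of laws.} Suppose $\mu_\theta=\mu_{\theta'}$. The means give $c=c'$. Powers of linear forms span the homogeneous polynomials of each degree. So by Eq.~\eqref{eq:cum}, $\Lambda_\theta-\Lambda_{\theta'}$ annihilates $|x|^4p(x)$ for every even polynomial $p$. Even polynomials form an algebra that contains the constants and separates the points of $\R^d/\pm$. They therefore interpolate arbitrary values on a finite subset, and it follows that $\Lambda_\theta=\Lambda_{\theta'}$. Then $M_\theta=M_{\theta'}$, and the covariances give $\Sigma=\Sigma'$. The converse follows from Eq.~\eqref{eq:cgf}. The remaining assertions follow from part (i).

\textbf{Part (iii): Known $n_b$.} Let $r$ be the number of merges from $\theta$ to $\theta^\red$. The representations with $n_b$ binary columns are exactly those obtained from $\theta^\red$ by $r$ splits. In each of the three listed cases there is only one outcome.

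In every other case $r\ge1$ and $n_d\ge2$. Suppose $\theta^\red$ has bounded columns $a\ne\pm a'$. Splitting one of them $r$ times turns this pair into $(2^{-r}a,a')$ or $(a,2^{-r}a')$, and these pairs differ. Suppose instead that all bounded columns equal $\pm a$. Then $r\ge2$, and two of the columns can be turned into $(2^{-r}a,a)$ or into $(2^{1-r}a,a/2)$. These pairs also differ.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:moments}(i)}
\label{app:upper}

\begin{lemma}[Power sums without the first]
\label{lem:power}
Let $z,z'$ be nondecreasing lists of $N$ numbers in $[0,4]$. If $|p_k(z)-p_k(z')|\le\delta$ for $2\le k\le N+1$, then $\sum_l|z_l-z'_l|\le C_N\delta^{1/(N+1)}$.
\end{lemma}
\begin{proof}
Let $F(t)=\#\{l:z_l>t\}-\#\{l:z'_l>t\}$. Then
\[
\int|F|=\sum_l|z_l-z'_l|,\qquad p_k(z)-p_k(z')=k\int_0^4t^{k-1}F(t)\,dt .
\]
We may assume $F\not\equiv0$. The function $F$ is integer valued, vanishes outside $[0,4]$, and has total variation at most $2N$. If it changes sign $s$ times, its variation is at least $2s+2$. Hence $s\le N-1$.

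Choose $t_1,\dots,t_s\in[0,4]$ and a sign so that $q(t)=\pm t\prod_l(t-t_l)$ satisfies $qF\ge0$. The polynomial $q$ is a combination of $t,\dots,t^N$ with bounded coefficients, so
\begin{equation}
\label{eq:qF}
\int|q|\,|F|=\int qF\le C_N\delta .
\end{equation}
Let $\lambda\le4$ be the measure of $\{F\ne0\}$. The points within $\lambda/(4N)$ of a root of $q$ have measure at most $\lambda/2$. At all other points $|q|\ge(\lambda/4N)^{N}$. Thus $(\lambda/2)(\lambda/4N)^N\le C_N\delta$. Since $\int|F|\le N\lambda$, the lemma follows.
\end{proof}

The next lemma is the device behind~\citep[Lemma~3.1]{doss2023}.

\begin{lemma}[A good direction]
\label{lem:direction}
For any $v_1,\dots,v_J\in\R^d$ there is a unit vector $u$ such that $|\langle v_l,u\rangle|\ge(2J)^{-3/2}|v_l|$ for all $l$.
\end{lemma}
\begin{proof}
We may assume that some $v_l$ is nonzero. Let $g$ be standard Gaussian in the span of the $v_l$. Each event $|\langle v_l,g\rangle|<|v_l|/(2J)$ has probability less than $1/(2J)$. The event $|g|^2>2J$ has probability at most $\frac12$. Take $u=g/|g|$ for a nonzero $g$ outside all these events.
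\end{proof}

\textbf{Reduction to two lists.} If $n_d\ge1$, let $X=(A,2B,B')$ and $X'=(A',2B',B)$. If $n_d=0$, let $X=B$ and $X'=B'$. In both cases the lists have $N$ entries and $\rho(\theta,\theta')\le3W(X,X')$. For a unit vector $u$, let $X_u$ be the list of numbers $\langle x,u\rangle^2\in[0,4]$ with $x\in X$, and define $X'_u$ likewise. Then for all $k\ge1$,
\begin{equation}
\label{eq:lists}
(\Lambda_\theta-\Lambda_{\theta'})\big(\langle\cdot,u\rangle^{2k}\big)=\omega_k\big(p_k(X_u)-p_k(X'_u)\big),
\end{equation}
where $\omega_k=1$ if $n_d\ge1$ and $\omega_k=4^k-1$ if $n_d=0$. By Eq.~\eqref{eq:cum} and Lemma~\ref{lem:power}, the lists $X_u$ and $X'_u$ can be matched with total error $O(\Delta^{1/(N+1)})$, for every $u$.

\textbf{Covariances.} The case $k=1$ of Eq.~\eqref{eq:lists} now gives $\|M_\theta-M_{\theta'}\|\lesssim\Delta^{1/(N+1)}$. The matrices $\Sigma+M_\theta$ and $\Sigma'+M_{\theta'}$ differ by at most $\Delta$ in norm, so the same bound holds for $\|\Sigma-\Sigma'\|$.

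\textbf{Columns.} Apply Lemma~\ref{lem:direction} to the $2N^2$ vectors $x\pm x'$ with $x\in X$ and $x'\in X'$. For the resulting $u$,
\[
\dist(x,x')\lesssim\big|\,|\langle x,u\rangle|-|\langle x',u\rangle|\,\big|\le\big|\langle x,u\rangle^2-\langle x',u\rangle^2\big|^{1/2}.
\]
Summing over the matching gives $W(X,X')\lesssim\Delta^{1/(2N+2)}$.

Finally, any two parameters with at most $(n_b,n_d)$ columns lie in $\Theta$ after padding with zero columns and a common rescaling. If their moments agree up to order $2N+2$, then $c=c'$ and $\Delta=0$. Hence $\Sigma=\Sigma'$ and $\Lambda_\theta=\Lambda_{\theta'}$, and the laws are equal.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:moments}(ii)}
\label{app:pair}

\textbf{Setup.} It is enough to treat $d=1$, since a scalar pair can be placed on a coordinate axis. We will construct positive columns with $b_i<a_j/2$ and $b'_i<a'_j/2$ for all $i,j$, and with the following property. The lists $z,z'$ of squared entries of $X,X'$ are different multisets, and
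\begin{equation}
\label{eq:goal}
p_k(z)=p_k(z')\qquad(2\le k\le N).
\end{equation}

This suffices. By Newton's identities, $p_1,\dots,p_N$ determine a multiset of size $N$, so $p_1(z)\ne p_1(z')$. By Eq.~\eqref{eq:lists}, $M_\theta\ne M_{\theta'}$, and hence $\Lambda_\theta\ne\Lambda_{\theta'}$. Take $c=c'=0$, and choose $\Sigma,\Sigma'\ge0$ with $\Sigma+M_\theta=\Sigma'+M_{\theta'}$. Then $\Sigma\ne\Sigma'$, and all cumulants agree up to order $2N+1$. A common rescaling puts both parameters in $\Theta^{1/2}$. A further rescaling by $\eps$ multiplies $\rho$, $|\Sigma-\Sigma'|$ and $\Delta$ by $\eps$, $\eps^2$ and $\eps^{2N+2}$, respectively. So the exponents in part (i) are optimal.

\textbf{A flow preserving power sums.} For a vector $z$ of $N$ distinct positive numbers, let $P(t)=\prod_l(t-z_l)$. Let $\Phi_h$ be the local flow of the smooth vector field
\[
\dot z_l=\frac1{z_l\,P'(z_l)} .
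\]
Lagrange interpolation gives $\sum_lz_l^r/P'(z_l)=0$ for $0\le r\le N-2$. Therefore $\Phi_h$ preserves $p_2,\dots,p_N$. For small $h\ne0$, every coordinate moves by a small nonzero amount, locally uniformly in $z$. So $z$ and $\Phi_h(z)$ are different multisets. If $n_b=0$ or $n_d=0$, we take $z=(1,\dots,N)$ and $z'=\Phi_h(z)$ as the squared columns, and the proof is complete.

Assume now that $n_b,n_d\ge1$. Write $x_j=a_j^2$ and $y_i=b_i^2$, and fix $x_j=j$. We must solve
\begin{equation}
\label{eq:swap}
\Phi_h(x,4y,y')=(x',4y',y)
\end{equation}
for $x',y,y'$ and some small $h\ne0$.

\textbf{The equilibrium equations.} Consider first $z=(x,4y,y)$ in the region
\begin{equation}
\label{eq:region}
1>4y_1>y_1>4y_2>y_2>\dots>4y_{n_b}>y_{n_b}>0 .
\end{equation}
The roots $y_i$ and $4y_i$ of $P$ are adjacent, so $P'$ has opposite signs at them. The sum of the logarithmic velocities of these two coordinates is thus
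\begin{equation}
\label{eq:velocity}
\frac1{y_i^2P'(y_i)}+\frac1{16y_i^2P'(4y_i)}=\frac{1-e^{-E_i}}{y_i^2P'(y_i)},\qquad E_i=\log\frac{16\,|P'(4y_i)|}{|P'(y_i)|}.
\end{equation}
We look for a point where all $E_i$ vanish. The two derivatives are
\begin{align*}
|P'(4y_i)|&=3y_i\prod_j(x_j-4y_i)\prod_{l\ne i}4\,|y_i-y_l|\,|4y_i-y_l|,\\
|P'(y_i)|&=3y_i\prod_j(x_j-y_i)\prod_{l\ne i}|y_i-y_l|\,|y_i-4y_l| .
\end{align*}
In the variables $s_i=\log y_i$ this gives
\[
E_i(s)=(n_b+1)\log4+\chi(s_i)+\sum_{l\ne i}\psi(s_i-s_l),
\]
where
\[
\chi(t)=\sum_j\log\frac{x_j-4e^t}{x_j-e^t},\qquad\psi(t)=\log\frac{|4e^t-1|}{|e^t-4|}.
\]
On $(-\infty,-\log4)$ we have $\chi'<0$, and $\chi$ decreases from $0$ to $-\infty$ because $x_1=1$. This is where $n_d\ge1$ is used. The function $\psi$ is odd, and for $|t|>\log4$,
\[
\psi'(t)=\frac{-15e^t}{(4e^t-1)(e^t-4)}<0 .
\]
On $(\log4,\infty)$ it decreases from $+\infty$ to $\log4$.

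\textbf{Existence of an equilibrium.} Put $s_0=0$ and $w_r=s_{r-1}-s_r-\log4$. In these coordinates the region~\eqref{eq:region} is $w\in(0,\infty)^{n_b}$. Since $\psi$ is odd,
\[
H_r:=\sum_{i\ge r}E_i=\sum_{i\ge r}\Big[(n_b+1)\log4+\chi(s_i)-\sum_{1\le l<r}\psi(s_l-s_i)\Big].
\]
Every term $\chi(s_i)$ and $-\psi(s_l-s_i)$ in this sum is negative. As $w_r\to0$, one of them tends to $-\infty$ and depends only on $w_r$. It is $\chi(s_1)$ if $r=1$, and $-\psi(s_{r-1}-s_r)$ if $r\ge2$. Hence $H_r\to-\infty$, uniformly in the other coordinates.

For $l<r\le i$ we have $s_i\le-w_r$ and $s_l-s_i\ge w_r$. So as $w_r\to\infty$, again uniformly in the other coordinates,
\[
H_r\to(n_b-r+1)(n_b-r+2)\log4>0 .
\]
Thus, for large $R$, each $H_r$ is negative on the face $w_r=1/R$ of the cube $[1/R,R]^{n_b}$ and positive on the face $w_r=R$. The Poincar\'e--Miranda theorem~\citep{kulpa1997} states that a continuous map on a cube with this sign pattern has a zero. We obtain $s^*$ in the region~\eqref{eq:region} with $H(s^*)=0$, and hence $E(s^*)=0$.

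\textbf{Nondegeneracy.} Since $\psi'$ is even, every $\xi\ne0$ satisfies
\[
\xi^\top\frac{\partial E}{\partial s}\,\xi=\sum_i\chi'(s_i)\xi_i^2+\sum_{i<l}\psi'(s_i-s_l)(\xi_i-\xi_l)^2<0 .
\]
So $\partial E/\partial s$ is invertible.

\textbf{From the equilibrium to an exact pair.} For vectors $s,t$ near $s^*$ and for $h$ near $0$, write
\[
\Phi_h(x,4e^{t},e^{s})=\big(x',\,4e^{t+hT},\,e^{s+hS}\big),
\]
with exponentials taken coordinatewise. The vectors $S$ and $T$ are smooth functions of $(s,t,h)$, and at $h=0$ they are the logarithmic velocities. Consider the system
\begin{equation}
\label{eq:ift}
t-s+hT=0,\qquad S+T=0 .
\end{equation}
By Eq.~\eqref{eq:velocity}, it holds at $h=0$, $s=t=s^*$. In the variables $(t-s,s)$, its Jacobian at this point is block triangular. The diagonal blocks are the identity and
\[
\operatorname{diag}\Big(\frac1{y_i^2P'(y_i)}\Big)\,\frac{\partial E}{\partial s}(s^*),
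\]
so the Jacobian is invertible. The implicit function theorem gives a solution $(s,t)$ for every small $h$, and this solution tends to $(s^*,s^*)$ as $h\to0$.

By Eq.~\eqref{eq:ift}, $t+hT=s$ and $s+hS=t$. So Eq.~\eqref{eq:swap} holds with $y=e^t$ and $y'=e^s$. For small $h\ne0$, the lists $z=(x,4y,y')$ and $z'=(x',4y',y)$ are different multisets that satisfy Eq.~\eqref{eq:goal}. By continuity $4y_i<x_j$ and $4y'_i<x'_j$ for all $i,j$, which is the required margin.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:loss}}
\label{app:loss}

\textbf{Part (i).} The triangle inequality and $\rho\le3D$ show that $\rho(\theta,\theta')$ is at most three times the infimum.

For the converse, take an optimal matching between $(A,2B,B')$ and $(A',2B',B)$, with its optimal signs. Let $Z$ be the matrix whose rows are the $2(n_b+n_d)$ columns of $\theta$ and $\theta'$. The residuals $x_l\mp x'_{\pi(l)}$ of the matching are the rows of $JZ$, where the integer matrix $J$ belongs to a finite set depending only on $(n_b,n_d)$. Thus $\|JZ\|_F\le\rho(\theta,\theta')$.

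Put $\tilde Z=Z-J^+JZ$, where $J^+$ is the pseudoinverse. Then $J\tilde Z=0$ and $\|\tilde Z-Z\|_F\lesssim\rho(\theta,\theta')$. The rows of $\tilde Z$ define $\tilde\theta$ and $\tilde\theta'$. Their lists match exactly, so $\Lambda_{\tilde\theta}=\Lambda_{\tilde\theta'}$.

\textbf{Part (ii).} In the construction above, each column moves by at most some $\delta\lesssim\rho(\theta,\theta')$. Reduce $\tilde\theta$ by merges, replacing each deleted binary column by a zero column. Suppose the $j$-th bounded column takes part in a merge. At its first merge, $\tilde a_j=\pm\tilde b_i$ for some $i$. Therefore
\[
\eta|a_j|\le\dist(a_j,b_i)\le2\delta,\qquad\text{and so}\qquad|\tilde a_j|\le3\delta/\eta .
\]
Each merge doubles the column, and there are at most $n_b$ merges. Every column that is changed or deleted thus has norm at most $3\cdot2^{n_b}\delta/\eta$ throughout. It follows that $D(\theta,\tilde\theta^\red)\lesssim\delta/\eta$, and the same holds for $\theta'$. By Theorem~\ref{thm:class}(i), the two reduced forms have the same nonzero columns, and hence also the same numbers of zero columns. The triangle inequality finishes the proof.\hfill$\square$

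\subsection{Proof of Theorem~\ref{thm:minimax}}
\label{app:minimax}

We use the polarization inequality: if $p$ is a homogeneous polynomial of degree $r$ on $\R^d$, then its symmetric $r$-linear form has norm at most $e^r\sup_{|u|=1}|p(u)|$.

\begin{lemma}[Fitting cumulants]
\label{lem:fit}
Let $\mathcal C\subset\Theta$ be closed and place no restriction on $c$. There is an estimator $\hat\theta\in\mathcal C$ such that, for every $\theta\in\mathcal C$, we have $\Delta(\hat\theta,\theta)\lesssim\sqrt{(d+L)/n}$ with probability at least $1-\frac12e^{-L}$.
\end{lemma}
\begin{proof}
We may assume that $n$ exceeds a large multiple of $d+L$. By polarization, a homogeneous polynomial $p$ of degree $r$ is Lipschitz on the unit ball with constant $re^r\sup_{|u|=1}|p|$. So the unit sphere has a net $\mathcal U$ of constant mesh and size at most $C^d$ such that $\sup_{|u|=1}|p|\le2\max_{\mathcal U}|p|$ whenever $r\le2N+2$.

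Fix $u\in\mathcal U$ and $k\le N+1$. Let $\bar Y$ be an independent copy of $Y$, and put $Z=\langle u,Y-\bar Y\rangle$. Then $\kappa_{2k}(\theta;u)$ is half the $2k$-th cumulant of $Z$. By the moment--cumulant formula, it is the expectation of a fixed polynomial in $2k$ independent copies of $Z$. This polynomial has bounded variance, because $Z$ is the sum of a variable bounded by $2(n_b+n_d)$ and a centered Gaussian of variance at most $4$.

The sample supplies of order $n$ independent values of this polynomial. Divide them into $K$ blocks, and let $\hat\kappa_{2k}(u)$ be the median of the block means. By the inequalities of Chebyshev and Hoeffding, its error is $O(\sqrt{K/n})$ except with probability $e^{-K/8}$. With $K$ a large multiple of $d+L$, this holds for all $u\in\mathcal U$ and $k\le N+1$ with probability at least $1-\frac12e^{-L}$.

Let $\hat\theta$ minimize $\max_{u\in\mathcal U,\,k\le N+1}|\kappa_{2k}(\cdot\,;u)-\hat\kappa_{2k}(u)|$ over the compact set of parameters in $\mathcal C$ with $c=0$. These cumulants do not depend on $c$, so $\hat\theta$ fits at least as well as $\theta$. The triangle inequality and the choice of $\mathcal U$ give the claim.
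\end{proof}

\textbf{Upper bound: finding a subspace.} We may assume $d,L\le n$. Put $\delta=\sqrt{(d+L)/n}$. Apply Lemma~\ref{lem:fit} with $\mathcal C=\Theta$ to half of the sample, obtaining $\theta_1$ with $\Delta(\theta_1,\theta)\lesssim\delta$. Let $V$ be the span of the binary and bounded columns of $\theta_1$, and let $\Pi$ be the orthogonal projection onto $V$.

The symmetric form of $\kappa_4(\theta;\cdot)/\gamma_2$ is $\sum_ja_j^{\otimes4}+15\sum_ib_i^{\otimes4}$. For unit vectors $v,w$ with $w\perp V$, the corresponding form of $\theta_1$ vanishes at $(v,v,w,w)$. Polarization therefore gives
\[
\sum_j\langle a_j,v\rangle^2\langle a_j,w\rangle^2+15\sum_i\langle b_i,v\rangle^2\langle b_i,w\rangle^2\lesssim\delta .
\]
For a column $x\notin V$ of $\theta$, take $v$ along $x$ and $w$ along $x-\Pi x$. This yields $|x|^2|x-\Pi x|^2\lesssim\delta$. Hence every column satisfies
\begin{equation}
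\label{eq:proj}
|x-\Pi x|\lesssim\delta^{1/4},\qquad\|xx^\top-(\Pi x)(\Pi x)^\top\|\le2|x|\,|x-\Pi x|\lesssim\delta^{1/2}.
\end{equation}

\textbf{Upper bound: fitting in the subspace.} Condition on the first half and project the second half onto $V$. The projected points follow an HProbZ $\Pi\theta$ on $V$, with columns $\Pi x$ and noise covariance $\Pi\Sigma\Pi$. Since $\dim V\le n_b+n_d$, Lemma~\ref{lem:fit} gives $\theta_2$ with $\Delta(\theta_2,\Pi\theta)\lesssim\sqrt{L/n}$. If $V=\{0\}$, take $\theta_2=0$. Both fits succeed with probability at least $1-e^{-L}$.

By Theorem~\ref{thm:moments}(i), Eq.~\eqref{eq:proj} and $N\ge1$,
\[
\rho(\theta_2,\theta)\lesssim(L/n)^{1/(4N+4)}+\delta^{1/4}\lesssim\eps_*,\qquad
\|M_{\theta_2}-M_\theta\|\lesssim(L/n)^{1/(2N+2)}+\delta^{1/2}\lesssim\eps_*^2 .
\]
The covariance matrix of $\mu_{\theta_1}$ is within $O(\delta)$ of $\Sigma+M_\theta$. Subtracting $M_{\theta_2}$ from it estimates $\Sigma$ with error $O(\eps_*^2)$. If $\theta\in\Theta^\eta$, let $\theta_3$ be a point of $\Theta^\eta$ nearest to $\theta_2$ in $\rho$. Then $\rho(\theta_3,\theta)\le2\rho(\theta_2,\theta)$, and Proposition~\ref{prop:loss}(ii) gives $D(\theta_3,\theta)\lesssim\eps_*/\eta$.

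\medskip
The lower bounds use a standard moment-matching estimate~\citep{wu2020}.

\begin{lemma}[Moment matching]
\label{lem:kl}
Let $U,U'$ be centered sub-Gaussian variables with equal moments up to order $r$, and let $Z\sim\Nor(0,1)$ be independent of them. Then $\KL(\eps U+Z\,\|\,\eps U'+Z)\le C\eps^{2r+2}$ for $0<\eps\le\eps_0$, where $C$ and $\eps_0$ depend only on $r$ and the laws of $U,U'$.
\end{lemma}
\begin{proof}
The density of $\eps U+Z$ with respect to $\Nor(0,1)$ is
\[
\E e^{\eps Uy-\eps^2U^2/2}=\sum_k\frac{\eps^k\,\E U^k}{k!}\,\mathrm{He}_k(y),
\]
where the Hermite polynomials $\mathrm{He}_k$ are orthogonal with squared norms $k!$. By Jensen's inequality, the corresponding density for $U'$ is at least $e^{-\eps^2\E U'^2/2}$. Hence
\[
\KL\le\chi^2\le e^{\eps^2\E U'^2/2}\sum_{k>r}\frac{\eps^{2k}(\E U^k-\E U'^k)^2}{k!}.
\]
Sub-Gaussianity gives $(\E U^k-\E U'^k)^2\le C^kk!$, so the sum is $O(\eps^{2r+2})$ for small $\eps$.
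\end{proof}

\textbf{Lower bound: two points.} Let $U,U'$ have the two scalar laws of App.~\ref{app:pair}. Consider the laws on $\R^d$ whose first coordinate is $\eps U+Z$ or $\eps U'+Z$, and whose other coordinates are independent standard normals. For small $\eps$ their parameters lie in $\Theta^{1/2}$ and have $\Sigma\succeq I$. They differ by $\gtrsim\eps$ in $\rho$ and $D$, and by $\gtrsim\eps^2$ in $\Sigma$.

Take $\eps=c_0\min\{1,(L/n)^{1/(4N+4)}\}$ with a small constant $c_0$. By Lemma~\ref{lem:kl} with $r=2N+1$, the divergence between the laws of the two samples is at most $L/3$. The Bretagnolle--Huber inequality~\citep[Ch.~2]{tsybakov2009} states that the two error probabilities of any test sum to at least $\frac12e^{-\KL}$. For $L\ge3$ we have $\frac12e^{-L/3}>2e^{-L}$, so one of them exceeds $e^{-L}$. Each minimax risk is therefore at least half the corresponding separation.

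\textbf{Lower bound: an unknown direction.} If $d$ is at most a constant, the term $(d/n)^{1/8}$ is covered by the previous step. For larger $d$, random selection gives a set of $e^{c_1d}$ unit vectors with pairwise $|\langle u,u'\rangle|\le\frac12$, where $c_1>0$ is absolute.

Fix one column position, and let $\xi$ be its factor, with variance $v\in\{1,\frac13\}$. Define $\theta_u$ by setting this column to $\eps u$, all other columns and $c$ to zero, and $\Sigma=I-v\eps^2uu^\top$. For small $\eps$, we have $\theta_u\in\Theta^{1/2}$ and $\Sigma\succeq\frac12I$. Two such parameters differ by at least $\eps$ in $D$, and so by $\gtrsim\eps$ in $\rho$ by Proposition~\ref{prop:loss}(ii). They differ by at least $\frac34v\eps^2$ in $\Sigma$.

The law $\mu_{\theta_u}$ differs from $\Nor(0,I)$ only along $u$. Apply Lemma~\ref{lem:kl} with $U=\xi$, $U'\sim\Nor(0,v)$ and $r=3$, at scale $\eps/\sqrt{1-v\eps^2}$. This gives $\KL(\mu_{\theta_u}\|\Nor(0,I))\le C\eps^8$. By Fano's inequality, any rule for recovering $u$ errs with average probability at least
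\[
1-\frac{Cn\eps^8+\log2}{c_1d}.
\]
For $\eps=c_0\min\{1,(d/n)^{1/8}\}$ with small $c_0$, this is at least $\frac12>e^{-L}$. Taking the larger of the two lower bounds proves the theorem.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:diag}}
\label{app:diag}

Constants may now depend on $d$, and $\Delta$ uses cumulants up to order $4n_b+4$. Let $\theta,\theta'\in\Theta^\diag$. We may assume $\Delta\le1$. Let $f$ be even and $1$-Lipschitz with $f(0)=0$, and write
\[
f=\sum_{j=1}^df_j+g,\qquad f_j(x)=f(x_je_j).
\]
The function $g$ is even, is $(d+1)$-Lipschitz, and vanishes on the coordinate axes.

\textbf{Axis terms.} The coordinate $Y_j$ is a scalar HProbZ with $n_b$ binary columns and one bounded column. Theorem~\ref{thm:moments}(i) gives
\[
|(\Lambda_\theta-\Lambda_{\theta'})(f_j)|\lesssim\Delta^{1/(4n_b+4)},\qquad|\Sigma_{jj}-\Sigma'_{jj}|\lesssim\Delta^{1/(2n_b+2)} .
\]
This proves the bound for $\Sigma$, and therefore for $M_\theta$.

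\textbf{The remainder.} The bounded columns lie on the axes, so
\[
(\Lambda_\theta-\Lambda_{\theta'})(g)=\zeta(h),\qquad\zeta=\sum_i(\delta_{b_i}-\delta_{b'_i}),\qquad h(x)=g(2x)-g(x).
\]
The function $h$ is again even, Lipschitz, and zero on the axes. If $n_b=0$ or $d=1$, then $\zeta(h)=0$, so assume otherwise. Call a monomial \emph{mixed} if it involves at least two variables. Neither $G_d$ nor $\Sigma$ contributes to the mixed coefficients of the polynomials $\kappa_{2k}(\theta;\cdot)$. Hence $|\zeta(p)|\lesssim\Delta$ for every mixed monomial $p$ of even degree at most $4n_b+4$.

Fix $\eps\in(0,1]$ with $\eps^{4n_b}\ge\Delta$. Join two of the $2n_b$ points $b_i,b'_i$ when their distance $\dist$ is less than $\eps$, and call the connected components \emph{clusters}. Each cluster has diameter at most $2n_b\eps$. Let $R$ be a large constant. Call a cluster $K$ \emph{far} if it contains a point $z$ with $|z_j|,|z_l|\ge R\eps$ for some $j\ne l$.

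\textbf{Far clusters have mass zero.} Let $K$ be far, with $z,j,l$ as above. By Lemma~\ref{lem:direction}, there is a unit vector $u$ such that $t(x)=\langle x,u\rangle^2\in[0,1]$ satisfies
\[
|t(x)-t(x')|=|\langle x-x',u\rangle|\,|\langle x+x',u\rangle|\gtrsim\eps^2
\]
whenever $x\in K$ and $x'$ lies in another cluster. Let $q$ be the interpolating polynomial that equals $1$ on $t(K)$ and $0$ at the other values of $t$. Its degree is at most $2n_b-1$.

The divided differences of order $r$ of these data are $O(\eps^{-2r})$, by induction on $r$. Indeed, for $r\ge1$ such a difference vanishes if all its nodes carry the same value. Otherwise it is a difference of two divided differences of order $r-1$, divided by the gap between a node of value $1$ and a node of value $0$. By Newton's formula, the coefficients of $q$ are $O(\eps^{2-4n_b})$.

The polynomial $p(x)=x_jx_l\,q(t(x))$ consists of mixed monomials of even degree at most $4n_b$. So $|\zeta(p)|\lesssim\Delta\eps^{2-4n_b}\le\eps^2$. On the other hand, $p$ vanishes on the other clusters, and $p(x)=x_jx_l=z_jz_l(1+O(1/R))$ on $K$. Thus
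\[
\zeta(p)=z_jz_l\big(\zeta(K)+O(1/R)\big).
\]
Since $|z_jz_l|\ge R^2\eps^2$, we obtain $|\zeta(K)|\lesssim1/R$, with a constant independent of $R$. As $\zeta(K)$ is an integer, it is zero once $R$ is large enough.

\textbf{Upper bounds.} A far cluster has mass zero and diameter $O(\eps)$, so it contributes $O(\eps)$ to $\zeta(h)$. Every point of any other cluster is within $\sqrt d\,R\eps$ of an axis, so $|h|\lesssim\eps$ there. Letting $\eps$ decrease to $\Delta^{1/(4n_b)}$ gives $|\zeta(h)|\lesssim\Delta^{1/(4n_b)}$. Together with the axis terms, this yields $\rho(\theta,\theta')\lesssim\Delta^{1/(4n_b+4)}$.

The proof of Lemma~\ref{lem:fit} applies unchanged to the present $\Delta$. Use it with $\mathcal C=\Theta^\diag$ or $\mathcal C=\Theta^\diag\cap\Theta^\eta$. With Proposition~\ref{prop:loss}(ii), this gives the three upper bounds on the risk.

\textbf{Lower bounds.} Place the scalar pair of App.~\ref{app:pair} for $(n_b,1)$ on the first axis, and set the other bounded columns to zero. The resulting parameters are diagonal, which proves the analogue of Theorem~\ref{thm:moments}(ii). The two-point argument of App.~\ref{app:minimax} keeps them diagonal and gives the minimax lower bounds. For fixed $d$ the term $(d/n)^{1/8}$ is dominated.

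The hypotheses of~\citep[Theorem~2]{zhang2026} hold on a dense set of diagonal parameters. For fixed $n$, we may therefore perturb the two points slightly so that they satisfy these hypotheses. They stay in $\Theta^{1/2}$, because the binary columns are nonzero and the margin inequalities are strict. Since $\Sigma\succeq I$, the laws of the samples change by an arbitrarily small amount in total variation. The strict inequality $\frac12e^{-L/3}>2e^{-L}$ absorbs this change.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:regular}}
\label{app:regular}

Constants may depend on $\tau$. We may assume that $\Delta$ is smaller than a constant of our choice. By Theorem~\ref{thm:moments}(i), $\rho=\rho(\theta,\theta')$ is then small as well.

\textbf{No merging ambiguity.} Take $\tilde\theta,\tilde\theta'$ from the proof of Proposition~\ref{prop:loss}(i). Being close to $\theta$, the parameter $\tilde\theta$ is reduced and has no zero column. By Theorem~\ref{thm:class}, any other set of columns with the same generator measure has more than $n_b$ nonzero binary columns. So $\tilde\theta'$ has the same columns as $\tilde\theta$, and $D(\theta,\theta')\lesssim\rho$.

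\textbf{A Lipschitz inverse.} Let $X,X'$ be as in App.~\ref{app:upper}. Since $D(\theta,\theta')$ is small, the points of $X$ and the origin are pairwise at least $\tau/2$ apart. Choose $u$ by Lemma~\ref{lem:direction} for all vectors $x\pm\bar x$, where $x,\bar x$ range over the entries of both lists and may coincide. Then the entries of $X_u$ are separated from each other and from $0$ by a constant. By Lemma~\ref{lem:power}, each is close to the corresponding entry of $X'_u$.

The function $F$ in the proof of that lemma is therefore supported on $N$ short intervals, one at each entry of $X_u$. We can take each nonzero root of $q$ to be a midpoint between consecutive entries of $X_u$. Then $|q|\gtrsim1$ wherever $F\ne0$, and Eq.~\eqref{eq:qF} gives $\int|F|\lesssim\Delta$. The square root is Lipschitz away from $0$, so the choice of $u$ gives $W(X,X')\lesssim\Delta$. Hence $D\lesssim\rho\lesssim\Delta$. Moreover,
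\[
\|\Sigma-\Sigma'\|\le\Delta+\|M_\theta-M_{\theta'}\|\lesssim\Delta+D\lesssim\Delta .
\]
The estimator of Lemma~\ref{lem:fit} with $\mathcal C=\Theta$ then has the stated error.\hfill$\square$

\end{document}
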